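# A short proof of the Incomplete Beta limit for frequency mimicking distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exchangeable distribution over $N+1$ events mimics frequencies on an interval if its prediction for the last event equals the success rate of the first $N$ whenever that rate lies in the interval. Lad and Sanfilippo found that, with their Strict or Linear predictions outside a fixed interval, these distributions approach an Incomplete Beta mixture of Binomials. We prove this from one identity, obtained by interchanging the first and last events. The identity gives the exact mass function on the interval and bounds the mass outside it. Both completions are treated at once, with no products of odds and no Binomial tail estimates. The argument also shows exactly which Linear completions have this limit. Short proofs of the accompanying results on reduction, extension and adherent masses follow, with corrections where these are needed.

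**Keywords** exchangeability · predictive probability · frequency mimicking · Incomplete Beta distribution · adherent mass

## 1 Introduction

In the subjectivist theory of probability, an opinion about exchangeable events may be stated entirely through predictive probabilities. Coherency then determines the distribution of the number of successes. Lad and Sanfilippo (2019, 2020) studied a forecaster who adopts the observed frequency as a prediction whenever it falls in a plausible interval. We cite the expanded 2019 version of their article as LS.

Their analysis culminates in Theorem 6 of LS, which identifies the limit of such opinions when the interval is fixed and the number of events grows. We regard this as their main theorem, and our purpose is to prove it simply.

**Notation:** Events $E_1,\dots,E_{N+1}$ are identified with their indicators and are exchangeable. We write
$$S_n=E_1+\dots+E_n,\qquad \bar S_n=S_n/n,\qquad q_{a,n}=P(S_n=a),\qquad p_{a,n}=P(E_{n+1}\mid S_n=a).$$

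**Example:** The beekeeper of LS inspects $N$ hives for queen cells. Any observed frequency between $.25$ and $.60$ is accepted as the probability for the next hive. Other frequencies are moved towards this interval, and no prediction is below $.10$ or above $.70$.

**Assertion structure:** For integers $1\le a_1\le a_2\le N-1$, the symbol $PaN[a_1,a_2,p_L,p_U]$ stands for three assertions:

i.) $p_{a,N}=a/N$ for $a_1\le a\le a_2$;

ii.) $p_{a,N}$ is nondecreasing in $a$;

iii.) $0<p_L\le p_{0,N}$ and $p_{N,N}\le p_U<1$.

An exchangeable distribution satisfying them is a *frequency mimicking distribution*, or FMD.

Section 2 derives the identity we need, and Section 3 proves the main theorem from it. These two sections are complete in themselves. Section 4 treats Theorems 3, 4 and 5 of LS. Some clauses of the last two are false as stated, so we prove corrected forms and give counterexamples in the Appendix. One of those results uses the following notion of de Finetti, in the form adopted by LS.

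**Definition 1.** Quantities $X_M\in[0,1]$ have a limit with *adherent masses* $1-p$ at $0$ and $p$ at $1$ if $P(X_M=x)\to0$ for each $x$, while for every $\varepsilon\in(0,1)$
$$P(0<X_M<\varepsilon)\to1-p,\qquad P(1-\varepsilon<X_M<1)\to p .$$
The limiting probabilities of intervals are then finitely but not countably additive.

The only earlier proof of the main theorem known to us is that in Appendix 4 of LS. It expands the mass function recursively in three groups and evaluates the middle group by harmonic sums. It compares the outer groups with Binomial tails in the Strict case, and then compares the Linear case with the Strict one. One step needs repair. The Binomial tail that is said to vanish by the law of large numbers tends to $1/2$, and the factor multiplying it must be estimated instead. Our proof has no need of these steps.

The ingredients of our argument have earlier sources. The balance equation below rearranges the inversion formula of Lad, Deely and Piesse (1995), who also solved the case of mimicking at every frequency in $(0,1)$. The shape of the mass function on a restricted interval appears in LS. Comparing neighbouring probabilities through an exchangeable pair is Stein's device (Stein 1986; Stein, Diaconis, Holmes and Reinert 2004), which Döbler (2015) applied to Beta limits of Pólya urns. The limiting density is a truncation of the prior associated with Haldane (1932). What we add is the use of the balance equation in telescoping form, which controls all the mass outside the interval.

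## 2 Preliminary identities

### 2.1 Coherency and the reference FMDs

Let $w_a$ be the probability of one specified string of $N+1$ outcomes with $a$ successes. Then $(1-p_{a,N})w_{a+1}=p_{a,N}w_a$. Hence any values $p_{0,N},\dots,p_{N,N}$ in $(0,1)$ determine exactly one exchangeable distribution, and it gives every string positive probability.

The **Linear** completion of $PaN[a_1,a_2,p_L,p_U]$ takes $p_{0,N}=p_L$ and $p_{N,N}=p_U$, and interpolates linearly on $[0,a_1]$ and on $[a_2,N]$. In particular,
$$p_{a,N}-\frac aN=p_L\Big(1-\frac a{a_1}\Big)\qquad\text{for }0\le a\le a_1. \tag{1}$$
The **Strict** completion is constant on each of these two ranges. It is therefore the Linear completion with $p_L=a_1/N$ and $p_U=a_2/N$.

### 2.2 A balance equation

Abbreviate $p_a=p_{a,N}$, $q_a=q_{a,N}$ and $x=a/N$, and define
$$r_a=P(E_1=1,\ E_{N+1}=0,\ S_{N+1}=a).$$
Interchanging $E_1$ and $E_{N+1}$ shows that $r_{a+1}=P(E_1=0,\ E_{N+1}=1,\ S_N=a)$. Given $S_N=a$ and the value of $E_{N+1}$, the event $E_1$ has probability $x$. Thus, for $0\le a\le N$,
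$$r_a=x(1-p_a)\,q_a,\qquad r_{a+1}=(1-x)\,p_a\,q_a. \tag{2}$$
Subtraction gives the *balance equation*
$$r_{a+1}-r_a=(p_a-x)\,q_a. \tag{3}$$

For an FMD it follows that $r_{a_1},\dots,r_{a_2+1}$ share one value $c$. By (2),
$$q_a=\frac{c}{x(1-x)}\qquad\text{for }a_1\le a\le a_2. \tag{4}$$
Since $r_0=0$, summing (3) gives
$$\sum_{a<a_1}(p_a-x)\,q_a=c. \tag{5}$$

Replacing every $E_i$ by $1-E_i$ produces an FMD with interval $[N-a_2,N-a_1]$ and bounds $1-p_U$ and $1-p_L$. This preserves Linear completions and, by (4), the constant $c$. We refer to it as *symmetry*.

## 3 The limit of FMDs over a fixed interval

Fix $0<\theta_1<\theta_2<1$. The Incomplete Beta$(\theta_1,\theta_2,0,0)$ distribution is
$$\mu(d\theta)=\frac{d\theta}{Z\,\theta(1-\theta)}\quad\text{on }[\theta_1,\theta_2],\qquad Z=\log\frac{\theta_2(1-\theta_1)}{\theta_1(1-\theta_2)}.$$

**Theorem 1.** *For each large $N$ take the Strict or a Linear completion with $a_1=\lceil N\theta_1\rceil$ and $a_2=\lfloor N\theta_2\rfloor$. Denote its end values by $p_L$ and $p_U$; they may depend on $N$. Suppose that*
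$$Np_L\to\infty\qquad\text{and}\qquad N(1-p_U)\to\infty. \tag{6}$$
*Then $\bar S_N$ converges in distribution to $\mu$, and for all fixed $0\le k\le n$,*
$$P(S_n=k)\ \longrightarrow\ \int\binom nk\theta^k(1-\theta)^{n-k}\,\mu(d\theta). \tag{7}$$
*Conversely, each of these two conclusions implies (6).*

**Comments:** Condition (6) is automatic for the Strict completion, and for Linear completions with fixed end values such as the beekeeper's. LS leave the end values unspecified. The converse shows that Theorem 1 covers every choice for which their conclusion is true.

*Proof.* For $a<a_1$ we have $p_a\ge x$ by (1). So by (3) the sequence $r_0,\dots,r_{a_1}$ increases to $c$, and (2) gives
$$x(1-x)\,q_a\le r_{a+1}\le c\qquad\text{for }a<a_1. \tag{8}$$
Put $\varepsilon=(Np_L)^{-1/2}$, which is at most $1/2$ for large $N$. We split the values $a<a_1$ in two.

- If $a\le(1-\varepsilon)a_1$, then $p_a-x\ge\varepsilon p_L$ by (1). By (5), these values have total probability at most $c/(\varepsilon p_L)=\varepsilon Nc$.
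- Fewer than $\varepsilon a_1$ values remain. Each has $x\ge a_1/(2N)$ and $1-x\ge1-\theta_1$. By (8), their total probability is at most $2\varepsilon Nc/(1-\theta_1)$.

Adding, and using symmetry for the upper side, we obtain
$$P(S_N<a_1)\le\frac{3Nc}{(1-\theta_1)\sqrt{Np_L}},\qquad P(S_N>a_2)\le\frac{3Nc}{\theta_2\sqrt{N(1-p_U)}}. \tag{9}$$
Both bounds are $o(Nc)$ by (6). On the interval itself, (4) yields a Riemann sum. Hence for every continuous $g$ on $[0,1]$,
$$\mathbb E\,g(\bar S_N)=Nc\left(\int_{\theta_1}^{\theta_2}\frac{g(\theta)\,d\theta}{\theta(1-\theta)}+o(1)\right).$$
The choice $g=1$ shows that $Nc\to1/Z$. Therefore $\bar S_N$ converges in distribution to $\mu$.

Given $S_N$, the first $n$ events are draws without replacement from an urn of $N$ balls, of which $S_N$ are successes. Draws with replacement repeat a ball with probability at most $n^2/N$, so
$$\Big|P(S_n=k)-\mathbb E\Big[\tbinom nk\bar S_N^{\,k}(1-\bar S_N)^{n-k}\Big]\Big|\le \frac{n^2}{N}. \tag{10}$$
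(This is the familiar comparison used by Diaconis and Freedman 1980.) Now (7) follows.

For the converse, (7) and (10) with $k=n$ give convergence of all moments of $\bar S_N$. So either conclusion gives convergence in distribution to $\mu$. As $\mu$ has no atoms, $P(S_N<a_1)\to0$ and $P(a_1\le S_N\le a_2)\to1$. The latter and (4) give $Nc\to1/Z$. But (1) and (5) imply
$$Nc\le Np_L\,P(S_N<a_1),$$
so $Np_L\to\infty$. Symmetry gives the other half of (6). ∎

**Comments:** The average $\bar S_{N+1}$ has the same limit, since it is within $1/N$ of $\bar S_N$. The proof also gives the convergence of normed histograms displayed in LS. Indeed, by exchangeability $r_a=\frac{a(N+1-a)}{N(N+1)}\,q_{a,N+1}$. Together with $r_a=c$ and $Nc\to1/Z$, this shows that $Nq_{a,N+1}\,Zx(1-x)\to1$ uniformly for $a_1\le a\le a_2$.

**Numerical example:** Take the beekeeper's Linear completion with $N=10^5$, so that $Z=\log4.5$. Here $a_i/N=\theta_i$. Since $1/(x(1-x))$ is convex, (4) and the trapezoid rule give $Nc\le1/Z$. By (9), the probability that $\bar S_N$ lies outside $[.25,.60]$ is at most
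$$\frac1{\log 4.5}\Big(\frac4{100}+\frac5{\sqrt{30000}}\Big)<.05 .$$

## 4 Reduction and extension

### 4.1 Changing the number of events

By exchangeability $p_{a,n}=P(E_{n+2}\mid S_n=a)$. Conditioning further on $E_{n+1}$ gives the classical martingale property of predictions,
$$p_{a,n}=(1-p_{a,n})\,p_{a,n+1}+p_{a,n}\,p_{a+1,n+1}. \tag{11}$$
This is valid when $q_{a,n}>0$ and $0<p_{a,n}<1$, and it is a form of the reduction formula of Lad, Deely and Piesse (1995). The discrepancy $d_{a,n}=np_{a,n}-a$ obeys the same rule:
$$(1-p_{a,n})\,d_{a,n+1}+p_{a,n}\,d_{a+1,n+1}=(n+1)p_{a,n}-a-p_{a,n}=d_{a,n}. \tag{12}$$
Consequently, *if two of the three discrepancies in (12) vanish, so does the third.*

**Theorem 2.** *Suppose that $PaN[a_1,a_2,p_L,p_U]$ is asserted.*

*i.) Then $Pan[a_1,\,a_2-(N-n),\,p_L,\,p_U]$ holds for $N-(a_2-a_1)\le n\le N$.*

*ii.) Let $N+K+1$ events be exchangeable. Suppose that, for each $j=1,\dots,K$, the equality $p_{a,N+j}=a/(N+j)$ holds for one integer $a\in[a_1,a_2+j]$. Then it holds for every integer in that range.*

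*iii.) Such an extension is coherent whenever $p_L\le a_1/(N+K)$ and $p_U\ge(a_2+K)/(N+K)$.*

**Comments:** Part i is Theorem 3 of LS. Part ii contains the implications in their Theorem 4 and Corollary 1. They assert coherency without the proviso in part iii, but some proviso is needed (see the Appendix).

*Proof.* By (11), $p_{a,n}$ lies between $p_{a,n+1}$ and $p_{a+1,n+1}$. So monotonicity and both bounds pass from level $n+1$ to level $n$. By (12), each adjacent pair of zero discrepancies gives a zero one level down. This proves i.

For ii, suppose that $d_{a,n}=0$ and $q_{a,n}>0$ throughout an interval $[a_1,m]$ with $m<n$, as is the case for $n=N$. Then $q_{a,n+1}>0$ on $[a_1,m+1]$. By (12), a single zero of $d_{\cdot,n+1}$ in this interval spreads to its neighbours, and so to the whole interval. Induct on $n$.

For iii, take the Strict completion at level $N+K$ with interval $[a_1,a_2+K]$, and apply i. ∎

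### 4.2 The limit of extended FMDs

Repeated extension leads to mimicking at level $M=N+K$ on $[a_1,M-b]$, where $a_1$ and $b=N-a_2$ stay fixed. Only $a_1+b$ predictive probabilities remain free. The next result is a corrected form of Theorem 5 of LS.

**Theorem 3.** *Fix $a_1,b\ge1$. For each large $M$ take any FMD over $M+1$ events with interval $[a_1,M-b]$.*

*i.) For each $\varepsilon>0$, $P(\varepsilon\le\bar S_M\le1-\varepsilon)=O(1/\log M)$.*

*ii.) Suppose that $Mp_{0,M}$ and $M(1-p_{M,M})$ are bounded away from zero, as they are for the Strict completion. Then $\max_a q_{a,M}=O(1/\log M)$, and $\bar S_M$ has a limit with adherent masses $1/2$ at $0$ and $1/2$ at $1$.*

*Proof.* At level $M$, equation (4) reads
$$q_{a,M}=Mc\Big(\frac1a+\frac1{M-a}\Big)\qquad\text{for }a_1\le a\le M-b.$$
These terms sum to $Mc\,(2\log M+O(1))$, so $Mc=O(1/\log M)$. Those with $\varepsilon\le a/M\le1-\varepsilon$ sum to $O(Mc)$. This proves i.

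For $a<a_1$, the two expressions for $r_{a+1}$ supplied by (2) give
$$q_{a,M}=\frac{(a+1)(1-p_{a+1,M})}{(M-a)\,p_{a,M}}\,q_{a+1,M}\le\frac{a_1}{(M-a_1)\,p_{0,M}}\,q_{a+1,M}.$$
Under the hypothesis of ii the last coefficient is bounded. By iteration and symmetry, each of the $a_1+b$ masses outside the interval is $O(Mc)$, as are those inside. Since the total mass is $1$, we get $2Mc\log M\to1$. For $0<\varepsilon<1$ it follows that
$$P(0<\bar S_M<\varepsilon)=Mc\,(\log M+O(1))\to\tfrac12,$$
and symmetry gives the mass adhering to $1$. ∎

## 5 Concluding comments

Equation (3) says that a prediction exceeds the observed frequency exactly where $r_a$ rises. Mimicking makes $r_a$ constant, which produces the density $1/(\theta(1-\theta))$. Over a fixed interval this constant is of order $1/N$, and by (5) it also equals the total expected correction made to frequencies below the interval. Little probability can therefore lie where the correction is much larger than $1/N$. This accounts for both the Incomplete Beta limit and condition (6). When the interval expands to fill $(0,1)$, the same density is no longer integrable, and the mass moves towards the endpoints.

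## Appendix. Why the statements in Section 4 differ from those of LS

**An extension can be incoherent.** The assertions $Pa6[4,5,\frac23,\frac56]$ force $p_{a,6}=2/3$ for $a\le4$. Theorem 4 of LS permits the further assertion $p_{5,7}=5/7$. But (11) gives $p_{a,7}=2-2p_{a+1,7}$ for $a\le4$. Hence
$$p_{4,7}=\tfrac47,\qquad p_{3,7}=\tfrac67,\qquad p_{2,7}=\tfrac27,\qquad p_{1,7}=\tfrac{10}7,$$
and the last value is not a probability.

**The mass need not gather on two points.** Theorem 5 of LS states that $S_{M+1}$ concentrates on the values $a_1-1$ and $M-b+1$. The Strict completion satisfies the assertions displayed in that theorem. For it, Theorem 3 gives $q_{a,M+1}\le q_{a-1,M}+q_{a,M}\to0$ uniformly in $a$.

**The endpoints can keep positive mass.** Theorem 5 of LS also states that the limit gives probability zero to $0$ and $1$. Take $a_1=b=1$ and $p_{0,M}=1-p_{M,M}=M^{-2}$. By (5) and symmetry, $q_{0,M}=q_{M,M}=cM^2$. By (4), the other masses total $O(cM\log M)$. So $P(\bar S_M=0)$ and $P(\bar S_M=1)$ both tend to $1/2$, and the hypothesis in part ii of Theorem 3 cannot be omitted.
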